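\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bw}{\boldsymbol{\omega}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\begin{center}
{\large\bf A Short Proof of the Fixed-Domain Limit Theorem\\
for the Hypergeometric Covariance Model:\\
Quadratic Forms, Spectral Ratios, and a Uniform Rate}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
\noindent{\it Abstract:}
Bevilacqua, Caama\~no-Carrillo, Faouzi and Emery proved that the maximum
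likelihood estimator of the microergodic parameter in the hypergeometric
($\Hy$) covariance model is consistent and asymptotically normal when shape
and support are estimated over compact sets. We give a simpler proof on the
same parameter range.

Expanding two squares and applying the Cauchy--Schwarz inequality separates the
nuisance parameters from the data. The random factor is bounded using only the
compact support of the true covariance. The deterministic factor is bounded by
applying Plancherel's theorem to a quotient of Gamma functions. The argument
needs no comparison covariances, matrix inequalities, asymptotic expansion of
${}_1F_2$, or equivalence of Gaussian measures. It also gives almost sure
convergence and a finite-sample bound valid for every design.

\medskip
\noindent{\it Key words and phrases:} Compact support, Fixed-domain
asymptotics, Gaussian random fields, Mellin transform, Microergodic parameter.
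\end{quotation}

\section{Introduction}\label{sec:intro}

When a Gaussian random field (RF) is observed on a bounded set, only certain
combinations of its covariance parameters, called microergodic, can be
estimated consistently \citep{Stein99,Zhang04}. Asymptotic normality of their
maximum likelihood (ML) estimator was proved by \citet{Ying91} for the
exponential model, and by \citet{Du09} and \citet{WangLoh11} for the Mat\'ern
model with fixed range. A monotonicity argument allows the range to be
estimated, both for the Mat\'ern model \citep{KS13} and, under a restriction on
the shape, for the generalized Wendland model \citep{BFFP}. More recently,
\citet{SW26} treated unknown smoothness on regular grids, and \citet{Cas26}
developed a general efficiency theory from a pointwise expansion of the
spectral density and further regularity conditions.

This paper concerns the $\Hy$ family of \citet{BCFE}, a compactly supported
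subclass of the Gauss hypergeometric class of \citet{EA22}. The main
inferential result of \citet{BCFE} is their Theorem~12, in which variance,
shape and support are all estimated; their Theorems~10 and~11 treat the cases
where some of these are held fixed. We know of no earlier proof other than
theirs. It starts from the large-argument expansion of ${}_1F_2$, with
remainders uniform in the parameters, and builds two auxiliary covariances from
the upper and lower envelopes of the spectral densities. The likelihood
quadratic forms are trapped between those of the two covariances by the Loewner
order. The gap is reduced to traces of whitened matrices, and these are
controlled by a leverage estimate obtained with a smooth cutoff function and a
weight inequality. Almost sure convergence, for fixed nuisance parameters,
comes separately from equivalence of Gaussian measures.

Our contribution is a proof of all three theorems without these tools. The main
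point is that the change in the quadratic form caused by a wrong nuisance
parameter is at most an integral $\int w_\eta S$, where $w_\eta$ is
deterministic and $S$ does not depend on the nuisance parameter $\eta$. By
Cauchy--Schwarz, the supremum over $\eta$ then falls on a weighted $L^2$ norm
of $w_\eta$. No pointwise envelope is required, and the norm can be bounded by
Plancherel's theorem. Besides the definition of the model and textbook
analysis, we use two classical Bessel identities and Stirling's formula, all
stated where they are needed.

Several ingredients are not ours. From \citet{BCFE} we keep the normalization
of the covariance, the plan of comparing with the chi-square statistic at the
true parameter, and the use of a bounded leverage function with total mass $n$.
Pointwise bounds of this type go back to work on equivalent Gaussian measures
\citep{SY73,IR78}, and leverage functions are also studied in kernel regression
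\citep{Avron17}. The beta mixture of squared Bessel functions is the spectral
form of Theorem~6 of \citet{BCFE}, and the device is used by \citet{CY18}. Our
two squares are the classical primal and dual bounds for a minimum-norm
problem, and shifting a Mellin integral across a pole is standard \citep{PK01}.
We prove each of these ingredients in the form required.

Section~\ref{sec:back} recalls the model. Section~\ref{sec:comp} states the two
estimates behind the proof, Section~\ref{sec:asy} states the limit theorem, and
Section~\ref{sec:conc} concludes. Complete proofs follow the references, in the
Supplementary Material.

\section{Background: the hypergeometric correlation model}\label{sec:back}

Fix $d\in\{1,2,3\}$ and the smoothness $\kappa>-1/2$. For a shape parameter
$\mu\ge1$, put
\[
\nu=\kappa+\frac12,\qquad \delta=\nu+\frac d2,\qquad
b=\frac\mu2,\qquad c=\delta+\frac{\mu-1}2 .
\]
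The correlation function with support radius $a>0$ vanishes for $x\ge a$, and
for $0\le x<a$ it is
\[
\Hy_{\kappa,\mu,a,d}(x)=
\frac{\Gamma(b+\nu)\Gamma(c+\nu)}{\Gamma(b+c+\nu)\Gamma(\nu)}
\Big(1-\frac{x^2}{a^2}\Big)^{b+c+\nu-1}
{}_2F_1\Big(b,c;b+c+\nu;1-\frac{x^2}{a^2}\Big).
\]
By its construction in \citet{EA22},
$\Hy_{\kappa,\mu,a,d}(\|\bh\|)=\int_{\R^d}e^{i\bw^\top\bh}\,
\widehat\Hy(\bw)\dd\bw$, where
\begin{equation}\label{eq:spec}
\widehat\Hy(\bw)=
\frac{\Gamma(\delta)\Gamma(b+\nu)\Gamma(c+\nu)\,a^d}
{2^d\pi^{d/2}\Gamma(\nu)\Gamma(b+\delta)\Gamma(c+\delta)}\,
{}_1F_2\Big(\delta;b+\delta,c+\delta;-\frac{a^2\|\bw\|^2}4\Big).
\end{equation}
The microergodic parameter of the covariance $\sigma^2\Hy_{\kappa,\mu,a,d}$ is
\[
\theta=\frac{\sigma^2F(\kappa,\mu,d)}{a^{2\kappa+1}},\qquad
F(\kappa,\mu,d)=\frac{4^{\nu}\,\Gamma(b+\nu)\Gamma(c+\nu)}{\Gamma(b)\Gamma(c)}.
\]

Write $\eta=(\mu,a)$ and
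$\sigma^2\Hy_{\kappa,\mu,a,d}(\|\bh\|)=\theta\,G_\eta(\bh)$. By
\eqref{eq:spec}, the spectral density $g_\eta(\bw)$ of $G_\eta$ is jointly
continuous in $(\eta,\bw)$ and positive at $\bw=\mathbf0$. For
$\bw\ne\mathbf0$,
\begin{equation}\label{eq:g}
g_\eta(\bw)=\frac{\Gamma(\delta)}{\pi^{d/2}\Gamma(\nu)}\,
\|\bw\|^{-2\delta}f_\mu\Big(\frac{a^2\|\bw\|^2}4\Big),
\end{equation}
where
\begin{equation}\label{eq:f}
f_\mu(x)=\frac{\Gamma(b)\Gamma(c)}{\Gamma(\delta)}\sum_{j=0}^\infty
\frac{(-1)^j\,\Gamma(\delta+j)\,x^{\delta+j}}
{j!\,\Gamma(b+\delta+j)\Gamma(c+\delta+j)},\qquad x>0 .
\end{equation}

\section{Comparing quadratic forms through spectral ratios}\label{sec:comp}

The first estimate is not specific to the $\Hy$ model. Let $g_\eta$,
$\eta\in\Theta$, be positive, even, continuous and integrable functions on
$\R^d$, and let $G_\eta(\bh)=\int e^{i\bw^\top\bh}g_\eta(\bw)\dd\bw$. Fix
$\eta_0\in\Theta$, abbreviate the subscript $\eta_0$ to $0$, and define
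\begin{equation}\label{eq:K}
w_\eta=\frac{|g_\eta-g_0|}{\min(g_\eta,g_0)},\qquad
K_q=\sup_{\eta\in\Theta}\int_{\R^d}w_\eta(\bw)^2\,\|\bw\|^q\dd\bw .
\end{equation}
For distinct points $\bs_1,\dots,\bs_n$ of a bounded set $D\subset\R^d$, let
$\Sigma_\eta=[G_\eta(\bs_j-\bs_k)]_{j,k=1}^n$. This matrix is positive definite
because $g_\eta>0$ and distinct exponentials are linearly independent.

\begin{proposition}\label{prop:qf}
Suppose that $G_0(\bh)=0$ for $\|\bh\|\ge a_0$ and that $K_q<\infty$ for some
$q\in(0,d)$. Let $\bY\sim\mathcal N(\mathbf0,\Sigma_0)$ and
$Q_\eta=\bY^\top\Sigma_\eta^{-1}\bY$. Then
\[
\E\sup_{\eta\in\Theta}|Q_\eta-Q_0|^2\le CK_q\,n^{1-q/d},
\]
where $C$ depends only on $d$, $q$, $a_0$ and the diameter of $D$.
\end{proposition}

For the $\Hy$ model we take $\Theta=J\times I$, where $J=[\mu_L,\mu_U]$ with
$\mu_L>1+d/2$ and $I=[a_L,a_U]\subset(0,\infty)$. Either interval may be a
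single point. We choose any $q$ with
\begin{equation}\label{eq:q}
0<q<\min\{d,\;4-d,\;2\mu_L-2-d\}.
\end{equation}
Such a $q$ exists precisely because $d\le3$ and $\mu_L>1+d/2$.

\begin{proposition}\label{prop:spec}
For $\eta\in\Theta=J\times I$, the spectral densities \eqref{eq:g} are strictly
positive. Moreover, $K_q<\infty$ for every $\eta_0\in\Theta$ and every $q$
satisfying \eqref{eq:q}.
\end{proposition}

\begin{remark}
In \eqref{eq:K} the supremum is outside the integral, whereas an envelope
argument needs it inside. This is why an $L^2$ identity can replace the
expansion of ${}_1F_2$. Proposition~\ref{prop:spec} also follows from the
uniform pointwise estimates in the opening paragraphs of the proof of Lemma~2
of \citet{BCFE}, so Proposition~\ref{prop:qf} alone replaces the rest of that
proof. We do not use those estimates.
\end{remark}

\section{Asymptotic properties of the microergodic estimator}\label{sec:asy}

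Let $Z$ be a zero-mean Gaussian RF on a bounded set $D\subset\R^d$ with
covariance $\sigma_0^2\Hy_{\kappa,\mu_0,a_0,d}$, where $\kappa$ is known, and
let $\theta_0$ be its microergodic parameter. For each $n$, let $\bZ_n$ contain
the values of $Z$ at $n$ distinct points of $D$, and let $R_n(\eta)$ be the
correlation matrix at these points under $\eta$. For fixed $\eta$ the
likelihood is maximized by
$\hat\sigma_n^2(\eta)=\bZ_n^\top R_n(\eta)^{-1}\bZ_n/n$. The resulting
estimator of $\theta$ is
\begin{equation}\label{eq:est}
\hat\theta_n(\eta)=\frac{\hat\sigma_n^2(\eta)F(\kappa,\mu,d)}{a^{2\kappa+1}}
=\frac1n\,\bZ_n^\top\Sigma_\eta^{-1}\bZ_n .
\end{equation}

\begin{theorem}\label{thm:main}
Let $d\in\{1,2,3\}$, $\kappa>-1/2$, $\mu_L>1+d/2$ and
$\eta_0=(\mu_0,a_0)\in J\times I$. For $q$ as in \eqref{eq:q}, there is a
constant $C$, independent of $n$ and of the locations, such that
\begin{equation}\label{eq:rate}
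\E\sup_{\eta\in J\times I}
\big|\hat\theta_n(\eta)-\hat\theta_n(\eta_0)\big|^2
\le C\,\theta_0^2\,n^{-1-q/d}.
\end{equation}
For any random variables $\hat\eta_n$ with values in $J\times I$, as
$n\to\infty$:
\begin{enumerate}
\item[\rm(i)] $\hat\theta_n(\hat\eta_n)\to\theta_0$ almost surely;
\item[\rm(ii)] $\sqrt n\,\{\hat\theta_n(\hat\eta_n)-\theta_0\}
\xrightarrow{\mathcal D}\mathcal N(0,2\theta_0^2)$.
\end{enumerate}
\end{theorem}

Taking for $\hat\eta_n$ a maximizer of the profile likelihood over $J\times I$
gives Theorem~12 of \citet{BCFE}, and the choice $J=\{\mu_0\}$ gives their
Theorem~11. In both, convergence in probability is improved to almost sure
convergence. Their Theorem~10 is the case $J=\{\mu_0\}$ and
$\hat\eta_n=(\mu_0,a)$, with $I$ any compact interval in $(0,\infty)$
containing $a$ and $a_0$. The designs need not be nested or become dense in
$D$.

\section{Concluding Remarks}\label{sec:conc}

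The limit theorem for the $\Hy$ model reduces to a moment bound for one
weighted periodogram and a norm bound for one Gamma quotient. Both hypotheses
of the theorem can be read from that quotient: its pole at $-1$ accounts for
$d\le3$, and its decay on vertical lines accounts for $\mu_L>1+d/2$.

We have not revisited the validity and integral-range results of \citet{BCFE},
which do not enter the argument. The cases of unknown smoothness and of
$\mu\le1+d/2$ lie outside their theorem and ours.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\large\bf Supplementary Material}\end{center}

\section{Proofs of the results}

\subsection{Proof of Proposition~\ref{prop:qf}}

\begin{proof}
For $x\in\mathbb C^n$ put $p_x(\bw)=\sum_jx_je^{i\bw^\top\bs_j}$, so that
$\int p_x\overline{p_y}\,g_\eta=y^*\Sigma_\eta x$. Let $v=\Sigma_0^{-1}\bY$ and
define the weighted periodogram
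\[
S=g_0\,|p_v|^2 .
\]
It does not depend on $\eta$, and $\int S=Q_0$.

\medskip\noindent\textbf{Separating the parameter from the data.}
Let $u=\Sigma_\eta^{-1}\bY$. Then $\int|p_u|^2g_\eta=Q_\eta$,
$\int p_u\overline{p_v}\,g_\eta=Q_0$ and $\int p_u\overline{p_v}\,g_0=Q_\eta$.
Expanding two squares,
\begin{align*}
0&\le\int|p_u-p_v|^2g_\eta
=Q_\eta-2Q_0+\int\frac{g_\eta}{g_0}\,S,\\
0&\le\int\Big|p_u-\frac{g_0}{g_\eta}\,p_v\Big|^2g_\eta
=-Q_\eta+\int\frac{g_0}{g_\eta}\,S .
\end{align*}
That is,
\[
\int\Big(1-\frac{g_\eta}{g_0}\Big)S\;\le\;Q_\eta-Q_0\;\le\;
\int\Big(\frac{g_0}{g_\eta}-1\Big)S .
\]
Hence $|Q_\eta-Q_0|\le\int w_\eta S$, and Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\sup_{\eta\in\Theta}|Q_\eta-Q_0|^2\le K_q\int S(\bw)^2\,\|\bw\|^{-q}\dd\bw .
\end{equation}
The left side is measurable, being a supremum of continuous functions of $\bY$.

\medskip\noindent\textbf{The mean of $S$ is bounded.}
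Let $B$ be $(2\pi)^{-d}$ times the volume of a ball of radius
$a_0+\operatorname{diam}D$. For $x\in\mathbb C^n$, the function
\[
\bh\mapsto\int e^{i\bw^\top\bh}g_0(\bw)|p_x(\bw)|^2\dd\bw
=\sum_{j,k}x_j\overline{x_k}\,G_0(\bh+\bs_j-\bs_k)
\]
has modulus at most $x^*\Sigma_0x$ and vanishes for
$\|\bh\|\ge a_0+\operatorname{diam}D$. Since $g_0|p_x|^2$ is continuous,
Fourier inversion gives, for every $\bw$,
\[
g_0(\bw)|p_x(\bw)|^2\le B\,x^*\Sigma_0x .
\]
Fix $\bw$, and put $\mathbf e=(e^{-i\bw^\top\bs_j})_{j=1}^n$ and
$\lambda=\mathbf e^*\Sigma_0^{-1}\mathbf e>0$. With $x=\Sigma_0^{-1}\mathbf e$
the last inequality reads $g_0(\bw)\lambda^2\le B\lambda$. As
$p_v(\bw)=\mathbf e^*v$ and $v$ has covariance $\Sigma_0^{-1}$, we obtain
$\E S(\bw)=g_0(\bw)\lambda\le B$.

\medskip\noindent\textbf{Conclusion.}
The variable $S(\bw)$ is a sum of squares of two centered Gaussian variables,
so Minkowski's inequality gives $\E S^2\le3(\E S)^2\le3B\,\E S$. Use
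$\E S\le B$ on $\|\bw\|\le R$, and $\int\E S=\E Q_0=n$ elsewhere:
\[
\E\int S(\bw)^2\|\bw\|^{-q}\dd\bw
\le3B\Big(B\int_{\|\bw\|\le R}\|\bw\|^{-q}\dd\bw+nR^{-q}\Big).
\]
Because $q<d$, the choice $R=n^{1/d}$ makes the right side equal to
$Cn^{1-q/d}$. Together with \eqref{eq:cs}, this proves the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:spec}}

We use three classical formulas. The first two are the series for a squared
Bessel function and the Weber--Schafheitlin integral
\citep[10.8.3 and 10.22.57]{NIST}, each simplified by the duplication formula.
For $t>0$ and $0<\operatorname{Re}z<\delta$,
\begin{align}
J_{\delta-1/2}(t)^2&=\frac1{\sqrt\pi}\sum_{j=0}^\infty
\frac{(-1)^j\,\Gamma(\delta+j)\,t^{2\delta+2j-1}}
{j!\,\Gamma(\frac12+\delta+j)\Gamma(2\delta+j)},\label{eq:sq}\\
\int_0^\infty J_{\delta-1/2}(t)^2\,t^{-2z}\dd t
&=\frac{\Gamma(z)\Gamma(\delta-z)}
{2\sqrt\pi\,\Gamma(\frac12+z)\Gamma(\delta+z)}.\label{eq:ws}
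\end{align}
The third is Stirling's formula \citep[5.11.9]{NIST}:
$|\Gamma(\tau+it)|\asymp|t|^{\tau-1/2}e^{-\pi|t|/2}$ for $|t|\ge1$, uniformly
for $\tau$ in a bounded real interval.

\begin{proof}
Constants $C$ below do not depend on $\mu\in J$. Put $r=(q+d)/4$. By
\eqref{eq:q},
\begin{equation}\label{eq:r}
\tfrac14<r<1,\qquad 2r<\mu_L-1 .
\end{equation}

\medskip\noindent\textbf{Positivity and the Mellin transform.}
By \eqref{eq:f} and \eqref{eq:sq},
$f_1(x)=\pi\sqrt x\,J_{\delta-1/2}(\sqrt x)^2$. Let $W$ be the product of
independent $\mathrm{Beta}(\frac12,\frac{\mu-1}2)$ and
$\mathrm{Beta}(\delta,\frac{\mu-1}2)$ variables, so that
\[
\E W^z=\frac{\Gamma(b)\Gamma(c)}{\sqrt\pi\,\Gamma(\delta)}\,
\frac{\Gamma(\frac12+z)\Gamma(\delta+z)}{\Gamma(b+z)\Gamma(c+z)},
\qquad\operatorname{Re}z>0 .
\]
The series for $f_1$ converges uniformly on bounded intervals, and taking
expectations term by term gives $f_\mu(x)=\E f_1(xW)$. Since $f_1\ge0$ has only
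countably many zeros and $W$ has a density, $f_\mu>0$ on $(0,\infty)$. Thus
$g_\eta>0$. By Fubini's theorem and \eqref{eq:ws}, for
$0<\operatorname{Re}z<\delta$,
\[
\int_0^\infty f_\mu(x)\,x^{-z-1}\dd x
=\E W^z\int_0^\infty f_1(x)\,x^{-z-1}\dd x
=\frac{\Gamma(b)\Gamma(c)}{\Gamma(\delta)}\,
\frac{\Gamma(z)\Gamma(\delta-z)}{\Gamma(b+z)\Gamma(c+z)}=:M_\mu(z),
\]
with absolute convergence because $f_1\ge0$.

\medskip\noindent\textbf{Moving the line of integration.}
As $r<1$ and $\delta>1/2$, the only pole of $M_\mu$ in the strip
$-r\le\operatorname{Re}z\le1/2$ is $z=0$, with residue $1$. In this strip,
Stirling's formula and $b+c=\delta+\mu-1/2$ give
\begin{equation}\label{eq:st}
|M_\mu(\tau+it)|\le C\,|t|^{1/2-\mu_L-2\tau},\qquad|t|\ge1 .
\end{equation}
On a fixed line $\tau\ne0$ of the strip, $M_\mu$ is also bounded for $|t|\le1$
and $\mu\in J$, by continuity. By \eqref{eq:r}, the exponent in \eqref{eq:st}
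is below $-1/2$ throughout the strip and below $-1$ when $\tau\ge1/4-r$. We may
therefore apply Mellin inversion on the line $\tau=1/2$ and then move the line
across the pole, the horizontal segments contributing nothing in the limit.
For $x>0$ and $-r\le\tau<0$ this yields
\begin{equation}\label{eq:inv}
f_\mu(x)-1=\lim_{T\to\infty}\frac1{2\pi}\int_{-T}^T
M_\mu(\tau+it)\,x^{\tau+it}\dd t .
\end{equation}
For $\tau=1/4-r<0$ the integral converges absolutely, so
\begin{equation}\label{eq:unif}
|f_\mu(x)-1|\le Cx^{1/4-r}.
\end{equation}
For $\tau=-r$, Plancherel's theorem in the variable $\log x$ and Fatou's lemma
give
\begin{equation}\label{eq:pl}
\int_0^\infty|f_\mu(x)-1|^2x^{2r-1}\dd x
\le\frac1{2\pi}\int_{\R}|M_\mu(-r+it)|^2\dd t\le C .
\end{equation}

\medskip\noindent\textbf{Conclusion.}
Put $h_\eta(\bw)=f_\mu(a^2\|\bw\|^2/4)-1$. Since $q+d=4r$, polar coordinates
show that $\int h_\eta^2\|\bw\|^q\dd\bw$ is a constant multiple of $a^{-4r}$
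times the left side of \eqref{eq:pl}. It is therefore bounded over $\Theta$. By
\eqref{eq:unif}, there is an $R$ such that $|h_\eta(\bw)|\le1/2$ for all
$\eta\in\Theta$ and $\|\bw\|>R$. For these $\bw$, \eqref{eq:g} gives
$w_\eta\le2|h_\eta|+2|h_0|$. On the compact set $\Theta\times\{\|\bw\|\le R\}$
the function $g_\eta(\bw)$ is continuous and positive, so $w_\eta(\bw)$ is
bounded there. Hence $K_q<\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Apply Propositions~\ref{prop:qf} and~\ref{prop:spec} to
$\bY=\theta_0^{-1/2}\bZ_n$. By \eqref{eq:est},
$\hat\theta_n(\eta)=\theta_0Q_\eta/n$, and \eqref{eq:rate} follows.

Let $\Delta_n=|\hat\theta_n(\hat\eta_n)-\hat\theta_n(\eta_0)|$. By
\eqref{eq:rate}, $\sum_n\E\Delta_n^2<\infty$ and $n\,\E\Delta_n^2\to0$. Thus
$\Delta_n\to0$ almost surely and $\sqrt n\,\Delta_n\to0$ in probability, and it
suffices to prove (i) and (ii) for $\hat\theta_n(\eta_0)=\theta_0Q_0/n$. Here
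$Q_0\sim\chi_n^2$. Part~(i) holds because $\E(Q_0/n-1)^4=12(n+4)/n^3$ is
summable, and part~(ii) is the central limit theorem for $\chi_n^2$.
\end{proof}

\end{document}
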